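\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{proposition}[defin]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[defin]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title{Cracks with fractional dimension that grow continuously}
\author{Claude}
\date{Autonomous unpublished manuscript}

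\begin{abstract}
We ask whether a crack of dimension $\alpha\in(1,2)$ can advance without jumps when the dissipated energy is its Hausdorff measure $\cH^\alpha$. In the antiplane case the answer is positive for every $\alpha$. Any continuous, strictly increasing motion of the tip along a regular path with nonzero stress intensity factor is approximated by the unique quasistatic evolution along a suitable $\alpha$-dimensional arc. This arc determines the load that can drive a continuous growth. We also obtain a slit in the half-plane whose initial arcs have $\cH^\alpha$ measure equal to their half-plane capacity.
\end{abstract}
\maketitle

\noindent{\bf 2020 MSC:} Primary 74R10, Secondary 30C35, 28A78, 49J40.

\tableofcontents

\section{Introduction}
In Griffith's theory a crack advances when the elastic energy it releases pays for the new crack. The variational form of this principle, due to Francfort and Marigo \cite{FM}, was extended to cracks of dimension $\alpha\in(1,2)$ by Racca and Toader \cite{RT} and by Dal Maso and Morandotti \cite{DM}. In the antiplane case the total energy of a crack $K$ and a displacement $u$ in a body $\Omega\subset\R^2$ is
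\begin{equation}\label{etot}
\cE^{\rm tot}(u,K):=\frac12\int_{\Omega\setminus K}|\nabla u|^2\,\de x+\cH^\alpha(K).
\end{equation}
The examples in \cite[Section 3]{DM} are built on curves $\gamma$ such that, for $s_1\le s_2$,
\begin{equation}\label{curve}
c(s_2-s_1)^{1/\alpha}\le|\gamma(s_2)-\gamma(s_1)|\le C(s_2-s_1)^{1/\alpha},\qquad \cH^\alpha(\gamma[s_1,s_2])=s_2-s_1 .
\end{equation}

These papers prove that quasistatic evolutions exist. They do not tell us whether the model contains the basic regime of Griffith's theory, namely stable propagation. \emph{Is there an $\alpha$-dimensional arc along which the tip moves continuously?}

Let the boundary displacement at time $t$ be $tw$, and let $E$ be the minimal elastic energy for the datum $w$, as a function of the position of the tip. Continuous growth requires the identity
\begin{equation}\label{griffith}
-t^2\,\de E=\de\cH^\alpha
\end{equation}
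between measures on the path, where $t$ is the arrival time of the tip. For $\alpha=1$ and a smooth path both measures have smooth densities, and \eqref{griffith} merely determines $t$. For $\alpha>1$ it is a condition on the path at all scales. The measure $-\de E$ comes from potential theory, and the best known measure of this kind, the harmonic measure of a simply connected domain, is always singular with respect to $\cH^\alpha$ by Makarov's theorem \cite{Mak}. Moreover, comparability of the two measures would not be enough, since their ratio has to be monotone.

Our main result (Theorem \ref{main}) shows that \eqref{griffith} can nevertheless be solved for every $\alpha\in(1,2)$. Take a regular path with nonzero stress intensity factor and prescribe continuous, strictly increasing arrival times along it. Then there is an arbitrarily close arc with the following properties:
\begin{enumerate}
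\item[(1)] (continuous growth) the prescribed motion is the only quasistatic evolution along the arc;
\item[(2)] (dimension) the arc satisfies \eqref{curve} away from its starting point, and up to that point if it starts from a corner of $\Omega$ with opening $2\pi/\alpha$;
\item[(3)] (stress singularity) the elastic energy in the disc of radius $r$ around the moving tip is comparable with $r^\alpha$.
\end{enumerate}
The arc is tied to the datum $w$. If $w$ is replaced by a datum that is not of the form $c_1w+c_2$ on the Dirichlet boundary, then no continuous growth along it is left (Theorem \ref{rigid}).

Property (3) is an averaged form of the stress singularity $r^{-(2-\alpha)/2}$, which the mechanical literature derives from a scaling argument \cite{Mos,YSM}. Rigorous results on the energy release rate of nonsmooth cracks, such as \cite{CL,BCL}, concern tips that are asymptotically straight. We know of no earlier example, for any $\alpha>1$, of an arc with property (1) or (3).

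We describe the path by Loewner's equation, which Oleaga \cite{Ole} used in antiplane fracture to generate trial cracks. Its driving function will be a lacunary sum of sawtooth functions. The relation between $\frac12$-H\"older driving functions and quasiconformal slits is due to Marshall and Rohde \cite{MR}. Lind and Rohde \cite{LR} showed that such functions generate many classical fractals and also arcs of positive area, and Zhang and Zinsmeister \cite{ZZ} obtained slits from very lacunary Weierstrass functions. These results do not identify the Hausdorff measure of the curve. Here we prescribe it exactly (Theorem \ref{prescribe}).

The construction has two levels. First, the teeth are switched on or off at each scale and place, so that the released energy stays comparable with $\cH^\alpha$. A scale by scale compensation was used by David, Jeznach, and Julia \cite{DJJ} to build Cantor sets of small dimension whose harmonic measure is comparable with their Hausdorff measure. Second, to pass from comparability to equality, we bring a maximal density exactly to $1$ in infinitely many windows at once, by a fixed point argument. This step rests on the classical link between Hausdorff measure and upper convex density \cite[Chapter 2]{Fal}.

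The results are stated in Section \ref{s2}. In Section \ref{s3} we compute the released energy. Sections \ref{s4} and \ref{s5} contain the construction, one estimate being postponed to the Appendix, and Sections \ref{s6} and \ref{s7} apply it to fracture. Throughout, the material is homogeneous and isotropic and the admissible cracks are the initial arcs of one path. Planar elasticity is not treated.

\section{Preliminaries and main results}\label{s2}
We fix $\alpha\in(1,2)$ and set $\beta:=2/\alpha-1\in(0,1)$. The measure $\cH^\alpha$ is built from the sums $\sum_i\omega_\alpha(\diam A_i)^\alpha$, where $\omega_\alpha>0$ is a normalizing constant. We identify $\R^2$ with $\mathbb C$ and denote the open upper half-plane by $\HH$.

The body $\Omega$ is a bounded simply connected Lipschitz domain. Its boundary is divided into a closed set $\partial_N\Omega$ with finitely many components and its nonempty complement $\partial_D\Omega$. We assume that $0$ lies in the relative interior of $\partial_N\Omega$. We fix a conformal map $\varphi$ of $\HH$ onto $\Omega$ whose homeomorphic extension to $\overline\HH\cup\{\infty\}$ satisfies $\varphi(0)=0$.

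For $w\in W^{1,2}(\Omega)$ and a compact set $K\subset\Omega\cup\{0\}$, let $\cA(w,K)$ be the set of all $u\in L^2_{\rm loc}(\Omega\setminus K)$ with $\nabla u\in L^2(\Omega\setminus K;\R^2)$ and $u=w$ on $\partial_D\Omega$. Given a continuous injective $\Gamma\colon[0,1]\to\Omega\cup\{0\}$ with $\Gamma(0)=0$, we set
\[
\cK_\Gamma:=\{\Gamma[0,\tau]:0\le\tau\le1\}.
\]
The following notion is \cite[Definition 2.6]{DM} in our setting.

\begin{defin}[Quasistatic evolution]\label{qse}
A quasistatic evolution along $\Gamma$ for the load $w$ is a function $t\mapsto(u(t),K(t))$, $0\le t\le T$, with $K(t)\in\cK_\Gamma$, $\cH^\alpha(K(t))<+\infty$, and $u(t)\in\cA(tw,K(t))$, such that:
\begin{itemize}
\item[(a)] (irreversibility) $K(t)$ is nondecreasing;
\item[(b)] (global stability) for every $t$ the pair $(u(t),K(t))$ minimizes \eqref{etot} among the pairs $(\hat u,\hat K)$ with $K(t)\subset\hat K\in\cK_\Gamma$ and $\hat u\in\cA(tw,\hat K)$;
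\item[(c)] (energy balance) $\cE^{\rm tot}(u(t),K(t))$ is absolutely continuous in $t$, with derivative $\int_{\Omega\setminus K(t)}\nabla u(t)\cdot\nabla w\,\de x$ almost everywhere.
\end{itemize}
\end{defin}

We now recall Loewner's equation (see \cite[Chapter 4]{Law}). A \emph{driver} is a continuous function $W\colon[0,1]\to\R$ with $W(0)=0$. Sets of drivers carry the uniform norm. The solution of
\begin{equation}\label{loewner}
\partial_\tau g_\tau(z)=\frac2{g_\tau(z)-W(\tau)},\qquad g_0(z)=z,
\end{equation}
maps the set of those $z\in\HH$ for which it exists on $[0,\tau]$ conformally onto $\HH$. The complement of this set in $\HH$ has half-plane capacity $2\tau$. We put
\[
f_\tau:=g_\tau^{-1},\qquad F_\tau(z):=\varphi\big(f_\tau(W(\tau)+z)\big)\quad\text{for }z\in\HH.
\]

\begin{defin}[Slits and paths]
A driver $W$ \emph{generates a slit} if there is a continuous injective $\eta\colon[0,1]\to\HH\cup\{0\}$ with $\eta(0)=0$ and $f_\tau(\HH)=\HH\setminus\eta[0,\tau]$ for all $\tau$. The \emph{path} of $W$ is $\Gamma:=\varphi\circ\eta$.
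\end{defin}
In this case \eqref{loewner} is solvable on $[0,1]$ also for every real $z\ne0$.

\begin{defin}[Energy and intensity factor]\label{sif}
Let $W$ generate a slit and let $w\in W^{1,2}(\Omega)$. We denote by $E(\tau)$ the minimum of $\frac12\int|\nabla u|^2\,\de x$ on $\cA(w,\Gamma[0,\tau])$ and by $u_\tau$ the minimizer, and we set
\[
U_\tau:=u_\tau\circ\varphi\circ f_\tau,\qquad \kappa(\tau):=\partial_1U_\tau(W(\tau)).
\]
\end{defin}
We shall see in Proposition \ref{release} that $U_\tau$ is smooth near $W(\tau)$ and that $E'=-\pi\kappa^2$. At the tip of a smooth crack, $\kappa$ is a nonzero multiple of the usual stress intensity factor.

The reference path is the path $\Gamma^0$ of a Lipschitz driver $W^0$. Every such driver generates a slit (see Lemma \ref{slit}). We write $E^0$ and $\kappa^0$ for the corresponding functions.

\begin{theorem}\label{main}
Let $w\in W^{1,2}(\Omega)$ and let $W^0$ be a Lipschitz driver such that $\kappa^0\neq0$ on $[0,1]$. Let $\theta\colon[0,1]\to(0,+\infty)$ be continuous and strictly increasing, and let $\eps_0>0$. Then there is a driver that generates a slit and has the following properties.
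\begin{itemize}
\item[(i)] On $[0,1]$ we have $\kappa\ne0$ and $|\Gamma-\Gamma^0|+|E-E^0|+|\kappa-\kappa^0|<\eps_0$.
\item[(ii)] For $0\le\tau_1\le\tau_2\le1$ we have $\cH^\alpha(\Gamma[\tau_1,\tau_2])=\pi\int_{\tau_1}^{\tau_2}\theta^2\kappa^2\,\de\tau$.
\item[(iii)] On $[0,\theta(1)]$ there is exactly one quasistatic evolution along $\Gamma$ for the load $w$ with $K(0)=\{0\}$. Its cracks are
\[
K(t)=\{0\}\quad\text{for }t\le\theta(0),\qquad K(t)=\Gamma[0,\theta^{-1}(t)]\quad\text{for }t\ge\theta(0).
\]
\item[(iv)] For every $\tau_0\in(0,1)$ there are $c,C>0$ such that, for $\tau,\tau'\in[\tau_0,1]$ and $0<r\le c$,
\begin{gather}
c|\tau-\tau'|^{1/\alpha}\le|\Gamma(\tau)-\Gamma(\tau')|\le C|\tau-\tau'|^{1/\alpha},\label{holder}\\
cr^\alpha\le\int_{B(\Gamma(\tau),r)\setminus\Gamma[0,\tau]}|\nabla u_\tau|^2\,\de x\le Cr^\alpha.\label{stress}
\end{gather}
If $\Omega$ coincides near $0$ with a sector of vertex $0$ and opening $2\pi/\alpha$, then \eqref{holder} holds on all of $[0,1]$.
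\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $\partial_D\Omega$ consists of two arcs with disjoint closures, on which $w$ takes two different constant values. Then $U_\tau$ is the real part of a conformal map onto a rectangle, and $W(\tau)$ is sent to an interior point of a horizontal side. In this tearing test the hypothesis $\kappa^0\ne0$ therefore holds for every $W^0$.
\end{remark}

\begin{remark}
By (ii), $s(\tau):=\cH^\alpha(\Gamma[0,\tau])$ is a $C^1$ diffeomorphism. Hence $\gamma:=\Gamma\circ s^{-1}$ satisfies \eqref{curve} wherever \eqref{holder} holds. The energy release rate per unit of $\cH^\alpha$ exists at every point and equals $t^2/\theta^2$. The collection $\cK_\Gamma$ is $\alpha$-admissible in the sense of \cite[Definition 2.5]{DM}. Indeed, it is compact, its elements are connected, $\cH^\alpha$ is continuous on it, and the extension property is obtained by taking the larger of two arcs.
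\end{remark}

A nondecreasing function on a compact interval is called a \emph{jump function} if its total increase is the sum of its jumps. Equivalently, its range has Lebesgue measure zero.

\begin{theorem}\label{rigid}
The path in Theorem \ref{main} can be chosen with the following additional property. Let $\tilde w\in W^{1,2}(\Omega)$, and assume that there are no constants $c_1,c_2$ with $\tilde w=c_1w+c_2$ on $\partial_D\Omega$. Then $t\mapsto\cH^\alpha(K(t))$ is a jump function for every quasistatic evolution along $\Gamma$ for the load $\tilde w$.
\end{theorem}

\section{The energy released along a slit}\label{s3}
This section shows that $E$ is of class $C^1$ in the variable $\tau$, however rough the slit is. We use the classical method of domain variations \cite{DD}, applied after the conformal change of variables.

\begin{proposition}\label{release}
Let $w\in W^{1,2}(\Omega)$ and let $\cW$ be a compact set of drivers that generate slits. There are $r_0>0$ and constants $C_j$, $j\ge1$, such that the following holds for $W\in\cW$ and $\tau,\tau'\in[0,1]$. The even extension of $U_\tau$ across $\R$ is harmonic in $B(W(\tau),3r_0)$, and
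\begin{equation}\label{lipU}
|\nabla^jU_\tau|\le C_j,\qquad|\nabla^jU_\tau-\nabla^jU_{\tau'}|\le C_j|\tau-\tau'|
\end{equation}
in $B(W(\tau),r_0)\cap B(W(\tau'),r_0)$. Moreover, $E$ and $\kappa$ are continuous functions of $(W,\tau)$, and $E'=-\pi\kappa^2$.
\end{proposition}

\begin{proof}
Choose $x_0>0$ such that $\varphi([-x_0,x_0])$ lies in the relative interior of $\partial_N\Omega$, and let $N:=\{x\in\R:|x|\ge x_0\}$. By compactness and continuous dependence in \eqref{loewner}, there is $r_0>0$ such that $|g_\tau(x)-W(\tau)|\ge3r_0$ for $x=\pm x_0$ and all $W$, $\tau$. Since the flow preserves the order of real points, the same inequality holds for all $x\in N$.

Let $\chi\in C_c^\infty(B(0,r_0))$ be real, radial, and equal to $1$ near $0$. The vector field $V(z):=2(1-\chi(z))/z$ is smooth, bounded with all its derivatives, and real on $\R$. Let $\Psi_\tau$ be the flow of $V_\tau:=V(\cdot-W(\tau))$. It consists of uniformly bi-Lipschitz diffeomorphisms of $\overline\HH$, and $\Psi_\tau=g_\tau$ near $N\cup\{\infty\}$. Thus $\varphi\circ f_\tau\circ\Psi_\tau\circ\varphi^{-1}$ is a quasiconformal diffeomorphism of $\Omega$ onto $\Omega\setminus\Gamma[0,\tau]$ that is the identity near $\overline{\partial_D\Omega}$. Composition with it maps $\cA(w,\Gamma[0,\tau])$ bijectively onto $\cA(w,\{0\})\subset W^{1,2}(\Omega)$. By conformal invariance of the Dirichlet integral,
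\[
E(\tau)=\min_v\frac12\int_\HH\mathbb A_\tau\nabla v\cdot\nabla v\,\de x,\qquad \mathbb A_\tau:=(\det D\Psi_\tau)(D\Psi_\tau^\top D\Psi_\tau)^{-1}.
\]
Here $v$ varies in the fixed affine space $\{u\circ\varphi:u\in\cA(w,\{0\})\}$, which is complete for the Dirichlet norm. The unique minimizer is $v_\tau=U_\tau\circ\Psi_\tau$.

The matrices $\mathbb A_\tau$ are uniformly elliptic, and both $\mathbb A_\tau$ and $\partial_\tau\mathbb A_\tau$ depend continuously on $(W,\tau)$ in $L^\infty(\HH)$. By the Euler equation, $\nabla v_\tau\in L^2(\HH;\R^2)$ is continuous in $(W,\tau)$ and Lipschitz in $\tau$. By Poincar\'e's inequality the same is true of $v_\tau$ in $W^{1,2}$ of every half-disc, and hence of $U_\tau=v_\tau\circ\Psi_\tau^{-1}$ in $L^2$ of every half-disc. The disc $B(W(\tau),3r_0)$ does not meet $\Psi_\tau(N)$, so smooth functions with compact support in it are admissible variations of $U_\tau$. The even extension is therefore harmonic there. Interior estimates give \eqref{lipU} and the continuity of $\kappa$.

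Using $v_\tau$ as a competitor at $\tau'$ and conversely, we find $E'(\tau)=\frac12\int_\HH\partial_\tau\mathbb A_\tau\nabla v_\tau\cdot\nabla v_\tau\,\de x$. In terms of the holomorphic function $q:=(\partial_1U_\tau-i\partial_2U_\tau)^2$, a change of variables gives
\[
E'(\tau)=\int_\HH\Big(\frac12|\nabla U_\tau|^2\operatorname{div}V_\tau-\nabla U_\tau\cdot DV_\tau\nabla U_\tau\Big)\de x=-\Re\int_\HH q\,\bar\partial V_\tau\,\de x .
\]
The last integrand is supported in $B(W(\tau),r_0)$. By reflection and the Cauchy--Pompeiu formula,
\[
E'(\tau)=\Re\int_{\mathbb C}\frac{\bar\partial\big(\chi(z)\,q(W(\tau)+z)\big)}{z}\,\de x=-\pi q(W(\tau))=-\pi\kappa(\tau)^2.\qedhere
\]
\end{proof}

\section{A family of slits}\label{s4}
In this section we introduce the drivers among which the solution will be found. Here and in Section \ref{s5} we only use that $\varphi$ is holomorphic in $\HH$, and continuous and injective on $\HH\cup\{0\}$.

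If $F$ is univalent in $\HH$ and $0<r\le\Im z$, Koebe's theorems \cite[Chapter 1]{Pom} give
\begin{equation}\label{koebe}
F(B(z,r))\supset B\big(F(z),\tfrac14r|F'(z)|\big),\qquad |F''(z)/F'(z)|\le4/\Im z .
\end{equation}
Given a driver $W$, $\tau\in(0,1]$, and $z\in\HH$, the \emph{reverse flow} from $z$ is
\[
Z(\sigma)=X(\sigma)+iY(\sigma):=g_{\tau-\sigma}\big(f_\tau(W(\tau)+z)\big)-W(\tau-\sigma),\qquad0\le\sigma\le\tau .
\]
From \eqref{loewner} we obtain
\begin{gather}
Z(\sigma)=z+W(\tau)-W(\tau-\sigma)-\int_0^\sigma\frac2Z,\label{rev}\\
F_\tau(z)=F_{\tau-\sigma}(Z(\sigma)),\qquad F_\tau'(z)=F'_{\tau-\sigma}(Z(\sigma))\exp\int_0^\sigma\frac2{Z^2},\label{chain}\\
\frac{Y'}Y=\frac2{|Z|^2},\qquad\Re\frac2{Z^2}=\frac{X^2-Y^2}{X^2+Y^2}\,\frac{Y'}Y.\label{angle}
\end{gather}
If $z=iy$, then
\begin{equation}\label{apriori}
y^2\le Y(\sigma)^2\le y^2+4\sigma,\qquad|X(\sigma)|\le\osc_{[\tau-\sigma,\tau]}W.
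\end{equation}
The last inequality follows by integrating from the last zero of $X$, because $\Re(-2/Z)$ has the sign of $-X$. This observation, and the use of a cone condition in Lemma \ref{slit}, are taken from \cite{RTZ}.

\begin{remark}\label{quiet}
Let $z=iy$ and $0<\mu<1/2$, and suppose that $|X(\sigma)|\le\mu(y^2+2\sigma)^{1/2}$ on $[0,\sigma_1]$. As long as $|X|\le Y$ we have $(Y^2)'\ge2$, hence $Y^2\ge y^2+2\sigma$ and $|X|\le\mu Y$. By continuity these inequalities hold on all of $[0,\sigma_1]$, and \eqref{angle} gives
\[
\Re\int_0^{\sigma_1}\frac2{Z^2}\le-(1-2\mu^2)\log\frac{Y(\sigma_1)}y .
\]
\end{remark}

Let $\lambda$ be an integer, always assumed larger than a suitable absolute constant, and let
\[
L:=\log\lambda,\qquad\delta:=1/L,\qquad y_k:=\lambda^{-k}.
\]
The \emph{cells of generation $k$} are the intervals $[jy_k^2,(j+1)y_k^2]$, $j=0,\dots,\lambda^{2k}-1$.

\begin{defin}[Sawtooth drivers]\label{family}
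Let $W^0$ be a Lipschitz driver and let $n\ge1$ satisfy $\operatorname{Lip}(W^0)\le\delta/y_n$. Let $a=(a_I)$ assign a number $a_I\in[0,1]$ to each cell $I$ of generation $k\ge n$. We set
\[
W_a:=W^0+\sum_{k\ge n}S_k,\qquad S_k(\tau):=a_I\,\delta y_k\dist\Big(\frac\tau{y_ky_{k+1}},\mathbb Z\Big)
\]
for $\tau$ in the cell $I$ of generation $k$. The set of all these drivers is denoted by $\cW_n$.
\end{defin}

The function $S_k$ vanishes at the endpoints of the cells of generation $k$, takes values in $[0,\delta y_k/2]$, and has Lipschitz constant at most $\delta/y_{k+1}$. Hence $a\mapsto W_a$ is continuous for the product topology, $\cW_n$ is compact, and for $k\ge n$
\begin{equation}\label{split}
\operatorname{Lip}\Big(W^0+\sum_{n\le j<k}S_j\Big)\le\frac{2\delta}{y_k},\qquad0\le\sum_{j\ge k}S_j\le\delta y_k .
\end{equation}
Let $\Lambda:=\lambda^n$. It follows that every $W\in\cW_n$ satisfies, for all intervals $I\subset[0,1]$,
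\begin{equation}\label{osc}
\osc_IW\le3\delta y_k\quad\text{if }|I|\le y_k^2,\ k\ge n,\qquad\text{and}\qquad\osc_IW\le\Lambda|I|^{1/2}.
\end{equation}

\begin{lemma}\label{slit}
Every $W\in\cW_n$ generates a slit. The point $\Gamma(\tau)=\lim_{y\to0^+}F_\tau(iy)$ depends continuously on $(W,\tau)$. For $0<\sigma\le\tau\le1$ we have
\begin{equation}\label{cone}
\Gamma(\tau)=F_{\tau-\sigma}(\zeta),\quad\text{with}\quad|\Re\zeta|\le\Lambda\sqrt\sigma,\quad\sqrt\sigma/\Lambda\le\Im\zeta\le2\sqrt\sigma .
\end{equation}
Moreover, the reverse flow from any point $iy$ satisfies
\begin{equation}\label{height}
Y(y_k^2)\ge y_k\qquad\text{whenever $k\ge n$ and $y_k^2\le\tau$.}
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{height} holds for large $k$, since $Y\ge y$. Assume that it holds for $k+1$. On $[0,y_k^2]$ we have $|X|\le3\delta y_k$, so \eqref{angle} gives $(\frac12Y^2+9\delta^2y_k^2\log Y)'\ge2$. If $Y(y_k^2)<y_k$, integration over $[y_{k+1}^2,y_k^2]$ yields $2(1-\lambda^{-2})\le\frac12+9/L$, which is false for large $\lambda$. This proves \eqref{height} by downward induction.

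Since $Y$ is increasing, we deduce that $Y(\sigma)\ge\sqrt\sigma/\Lambda$ for all $\sigma\le\tau$, while $|X(\sigma)|\le\Lambda\sqrt\sigma$. Thus $(X^2-Y^2)/|Z|^2\le1-\mu$, with $\mu:=2/(1+\Lambda^4)$. Formula \eqref{chain}, with $\varphi$ replaced by the identity and $\sigma=\tau$, gives
\[
|f_\tau'(W(\tau)+iy)|\le(Y(\tau)/y)^{1-\mu}\le3y^{\mu-1}\qquad\text{for }y\le1 .
\]
Hence $f_\tau(W(\tau)+iy)$, which is continuous in $(W,\tau)$, converges uniformly as $y\to0^+$. Call the limit $\eta(\tau)$. By \cite[Theorem 4.1]{RS}, whenever this limit exists and is continuous in $\tau$, the set $f_\tau(\HH)$ is the unbounded component of $\HH\setminus\eta[0,\tau]$.

Let $\zeta$ be a cluster point of $Z(\sigma)$ as $y\to0^+$. It satisfies the bounds in \eqref{cone}, and $\eta(\tau)=f_{\tau-\sigma}(W(\tau-\sigma)+\zeta)$. In particular, $\eta(\tau)\in\HH\setminus\eta[0,\tau-\sigma]$. So $\eta$ is injective and meets $\R$ only at $\eta(0)=0$, and therefore $\HH\setminus\eta[0,\tau]$ is connected.
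\end{proof}

We now study the quantities $\ell_k(\tau):=\log|F'_\tau(iy_k)|$. Without teeth, $|F_\tau'(iy)|$ decays like $y$, as at the tip of a smooth crack. With full teeth it hardly decays at all.

\begin{lemma}\label{switch}
There is an absolute constant $C_*$ such that, for every $a$ and every $k\ge n$,
\begin{equation}\label{horiz}
|\ell_k(\tau)-\ell_k(\tau')|\le C_*\qquad\text{if }|\tau-\tau'|\le2y_k^2 .
\end{equation}
Let $\tau\ge y_k^2$ and consider the cells $I$ of generation $k$ that meet $[\tau-y_k^2,\tau]$.
\begin{itemize}
\item[(a)] If $a_I=0$ for all of them, then $\ell_{k+1}(\tau)-\ell_k(\tau)\le-L+C_*$.
\item[(b)] If $a_I=1$ for all of them, then $\ell_{k+1}(\tau)-\ell_k(\tau)\ge-6\log L-C_*$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{apriori} and \eqref{osc}, for $\sigma\le2y_k^2$ the reverse flow from $iy_k$ stays in the square $\{|X|\le y_k\le Y\le3y_k\}$, and $|\int_0^\sigma2/Z^2|\le4$. By \eqref{koebe}, the oscillation of $\log|F'|$ on this square is bounded by an absolute constant for every univalent $F$. So \eqref{horiz} follows from \eqref{chain}.

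Now run the reverse flow from $iy_{k+1}$. By \eqref{height}, at time $y_k^2$ it lies in the same square. Therefore, by \eqref{chain} and \eqref{horiz}, $\ell_{k+1}(\tau)-\ell_k(\tau)$ differs by at most an absolute constant from $\Re\int_0^{y_k^2}2/Z^2$. Replace $Z(\sigma)$ by $Z(y_k^2\sigma)/y_k$ and put $\eps:=1/\lambda$. The integral becomes $\Re\int_0^12/Z^2$. Write
\[
W(\tau-y_k^2\sigma)/y_k=b(\sigma)+S(\sigma)+e(\sigma),
\]
where $S$ comes from $S_k$, $e$ from the later generations, and $b$ from the remaining terms. By \eqref{rev}, \eqref{apriori}, and \eqref{split}, the function $h:=Z+S+e$ is Lipschitz, and on $[0,1]$
\begin{equation}\label{scaled}
\begin{gathered}
h'=-2/Z-b',\qquad Z(0)=i\eps,\qquad|b'|\le2\delta,\qquad0\le e\le\delta\eps,\\
|X|\le3\delta,\qquad\eps\le Y\le3,\qquad Y(1)\ge1 .
\end{gathered}
\end{equation}
In case (a) we have $S=0$, so $|X(\sigma)|\le2\delta\sigma+\delta\eps\le3\delta(\eps^2+2\sigma)^{1/2}$. Remark \ref{quiet} gives $\Re\int_0^12/Z^2\le-(1-18\delta^2)L\le-L+1$. In case (b), $S$ is a translate of $\delta\dist(\sigma/\eps,\mathbb Z)$, and the conclusion follows from Proposition \ref{teeth} in the Appendix.
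\end{proof}

From now on $\lambda$ is fixed, depending only on $\alpha$, so large that
\begin{equation}\label{lambda}
(1-\beta)L-C_*\ge2,\qquad\beta L-6\log L-C_*\ge2 .
\end{equation}

\section{Slits with prescribed Hausdorff measure}\label{s5}
The purpose of this section is the following result.

\begin{theorem}\label{prescribe}
Let $\rho\colon\cW_n\times[0,1]\to(0,+\infty)$ be continuous. Then there is $W\in\cW_n$ whose path satisfies
\begin{equation}\label{measure}
\cH^\alpha(\Gamma[\tau_1,\tau_2])=\int_{\tau_1}^{\tau_2}\rho(W,\tau)\,\de\tau\qquad\text{for }0\le\tau_1\le\tau_2\le1 .
\end{equation}
For every $\tau_0\in(0,1)$ there are $c,C>0$ such that \eqref{holder} holds on $[\tau_0,1]$ and
\begin{equation}\label{deriv}
cy^\beta\le|F_\tau'(iy)|\le Cy^\beta\qquad\text{for }\tau_0\le\tau\le1,\ 0<y\le1 .
\end{equation}
If $y^{-\beta}|\varphi'(iy)|$ lies between positive constants for $0<y\le1$, we can take $\tau_0=0$.
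\end{theorem}

\begin{remark}
With $\varphi(z)=z$ and $\rho=2$ we obtain, for each $\alpha\in(1,2)$, a slit in $\HH$ all of whose initial arcs have $\cH^\alpha$ measure equal to their half-plane capacity.
\end{remark}

The proof requires a lemma, which prescribes the size of every small subarc up to a fixed factor. We represent the interval $[\tau,\tau+\sigma]$ by the point $(\tau,\sigma)$ of $\Pi:=\R\times(0,+\infty)$. On $\Pi$ we use the hyperbolic distance $d$, for which
\[
d((\tau,\sigma),(\tau,\sigma'))=|\log(\sigma/\sigma')|,\qquad d((\tau,\sigma),(\tau',\sigma))\le|\tau-\tau'|/\sigma .
\]

\begin{defin}[Targets and tuning]
A \emph{target} is a bounded function $m\colon\Pi\to\R$ with Lipschitz constant at most $1/(2L)$ with respect to $d$. Given $m$ and $a$, we set, for the driver $W_a$,
\[
\psi_k(\tau):=\ell_k(\tau)+\beta kL-m(\tau,y_k^2).
\]
For a cell $I$ of generation $k\ge n$, let $\psi_I$ be the value of $\psi_k$ at the left endpoint of $I$. We say that $a$ is \emph{tuned} to $m$ if $a_I=0$ whenever $\psi_I>0$, and $a_I=1$ whenever $\psi_I<0$.
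\end{defin}

\begin{lemma}\label{tuned}
There is $M>0$, depending only on $\alpha$ and $n$, with the following property. If $a$ is tuned to a target $m$ and $\tau_0\in(0,1)$, then there is $\sigma_0>0$ such that
\begin{equation}\label{size}
e^{m(\tau,\sigma)-M}\sigma^{1/\alpha}\le|\Gamma(\tau+\sigma)-\Gamma(\tau)|\le\diam\Gamma[\tau,\tau+\sigma]\le e^{m(\tau,\sigma)+M}\sigma^{1/\alpha}
\end{equation}
for $0<\sigma\le\sigma_0$ and $\tau_0\le\tau\le1-\sigma$. Moreover, $W_a$ satisfies all the assertions of Theorem \ref{prescribe} other than \eqref{measure}.
\end{lemma}

\begin{proof}
By \eqref{horiz} we have $|\psi_k(\tau)-\psi_k(\tau')|\le C_0:=C_*+1$ for $|\tau-\tau'|\le2y_k^2$. Since $|m(\tau,y_{k+1}^2)-m(\tau,y_k^2)|\le1$, \eqref{koebe} gives $|\psi_{k+1}-\psi_k|\le6L$.

Let $\tau\ge y_k^2$. If $\psi_k(\tau)>C_0$, then $\psi_I>0$ for all the cells considered in Lemma \ref{switch}. Part (a) of that lemma and \eqref{lambda} give $\psi_{k+1}(\tau)\le\psi_k(\tau)-1$. If $\psi_k(\tau)<-C_0$, part (b) gives $\psi_{k+1}(\tau)\ge\psi_k(\tau)+1$ in the same way. Hence
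\begin{equation}\label{feedback}
|\psi_{k+1}(\tau)|\le\max\{|\psi_k(\tau)|-1,\ C_0+6L\}\qquad\text{for }\tau\ge y_k^2 .
\end{equation}
Each $\psi_k$ is bounded, so $|\psi_k|\le C_0+6L$ on $[\tau_0,1]$ for all large $k$. Using \eqref{koebe} between consecutive generations, we find $\sigma_0>0$ such that
\begin{equation}\label{track}
\big|\log|F_\tau'(iy)|-\beta\log y-m(\tau,y^2)\big|\le M_1:=C_0+12L
\end{equation}
for $\tau\ge\tau_0$ and $y^2\le\sigma_0$.

In the next estimates $c$ and $C$ depend only on $\Lambda$. By \eqref{cone} we have $\Gamma(\tau+\sigma)=F_\tau(\zeta)$, while $\Gamma(\tau)\notin F_\tau(\HH)$. Thus \eqref{koebe} gives
\begin{equation}\label{chord}
c\sqrt\sigma\,|F_\tau'(i\sqrt\sigma)|\le|\Gamma(\tau+\sigma)-\Gamma(\tau)|\le C\sqrt\sigma\sup_{0<y\le\sqrt\sigma}|F_\tau'(iy)| .
\end{equation}
For the upper bound we have integrated $F_\tau'$ from $0$ to $i\sqrt\sigma$ and then to $\zeta$. The right-hand side is nondecreasing in $\sigma$, so it also bounds half the diameter of $\Gamma[\tau,\tau+\sigma]$. Since $1/L\le\beta$, for $y\le\sqrt\sigma$ we have $m(\tau,y^2)\le m(\tau,\sigma)+\beta\log(\sqrt\sigma/y)$. By \eqref{track} the supremum in \eqref{chord} is then at most $e^{M_1+m(\tau,\sigma)}\sigma^{\beta/2}$. As $(1+\beta)/2=1/\alpha$, we obtain \eqref{size}.

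The target is bounded, so \eqref{track}, continuity, and compactness give \eqref{deriv}. Then \eqref{chord} gives \eqref{holder}.

Finally, since $F_0=\varphi$, the additional hypothesis on $\varphi$ says that $\psi_k(0)$ is bounded uniformly in $k$. So there is $C_1\ge C_0$ that bounds $|\psi_n|$ on $[0,1]$ and each $|\psi_k|$ on $[0,y_k^2]$. By \eqref{feedback} and induction, $|\psi_k|\le C_1+6L$ on $[0,1]$ for all $k\ge n$. This gives \eqref{deriv}, and hence \eqref{holder}, with $\tau_0=0$.
\end{proof}

The constant $M$ does not depend on the target. We exploit this by using targets whose oscillation is much larger than $M$.

\begin{proof}[Proof of Theorem \ref{prescribe}]
\emph{Step 1: densities.} Let $\Gamma_a$ be the path of $W_a$, let $\nu_a(A):=\int_A\rho(W_a,\tau)\,\de\tau$, and let $\Delta:=\{(\tau,\sigma)\in\Pi:\tau>0,\ \tau+\sigma\le1\}$. For $(\tau,\sigma)\in\Delta$ we define
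\[
D_a(\tau,\sigma):=\sup\Big\{\frac{\nu_a(A)}{\omega_\alpha(\diam\Gamma_a(A))^\alpha}:A\text{ compact},\ \min A=\tau,\ \max A=\tau+\sigma\Big\}.
\]
Write $A=\tau+\sigma A'$ with $\{0,1\}\subset A'\subset[0,1]$. The numerator and the diameter are continuous in $(a,\tau,\sigma)$, uniformly with respect to $A'$, and the diameter is at least $|\Gamma_a(\tau+\sigma)-\Gamma_a(\tau)|>0$. Hence $D_a(\tau,\sigma)$ is continuous in $(a,\tau,\sigma)$.

Choose $m_*>0$ such that $e^{\alpha(M-m_*)}\max\rho<\omega_\alpha<e^{\alpha(m_*-M)}\min\rho$. At every point where \eqref{size} holds we then have
\begin{equation}\label{signs}
m=m_*\ \Longrightarrow\ D_a<1,\qquad\qquad m=-m_*\ \Longrightarrow\ D_a>1 .
\end{equation}

\emph{Step 2: the fixed point.} Let $R:=4Lm_*$, and take a maximal subset of $\Pi$ whose points have mutual distances at least $3R$. The closed hyperbolic balls of radius $R$ around these points are disjoint. Let $B_j$, with centres $P_j$, be those contained in $\Delta$. For every sequence $p=(p_j)$ in $[0,1]$, the function
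\[
m_p:=m_*-\frac1{2L}\sum_jp_j\big(R-d(\cdot,P_j)\big)^+
\]
is a target with $|m_p|\le m_*$. It equals $m_*$ outside the balls. If $p_j=0$ it equals $m_*$ on $B_j$, and if $p_j=1$ it equals $-m_*$ at $P_j$.

Let $[x]$ denote the point of $[0,1]$ nearest to $x$. Consider the map of the pairs $(a,p)$ into themselves given by
\[
a_I\mapsto[a_I-\psi_I],\qquad p_j\mapsto\big[p_j+1-\max\nolimits_{B_j}D_a\big],
\]
where $\psi_I$ is computed from $W_a$ and $m_p$. It is a continuous self-map of a countable product of compact intervals. By the Schauder--Tychonoff theorem it has a fixed point $(a,p)$. At this point $a$ is tuned to $m_p$, and
\begin{equation}\label{compl}
\max_{B_j}D_a<1\ \Longrightarrow\ p_j=1,\qquad\qquad\max_{B_j}D_a>1\ \Longrightarrow\ p_j=0 .
\end{equation}
We set $W:=W_a$ and drop the index $a$. By Lemma \ref{tuned} only \eqref{measure} remains to be proved. By monotone convergence it is enough to do so for $J=[\tau_1,\tau_2]$ with $0<\tau_1<\tau_2$.

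Apply Lemma \ref{tuned} with $\tau_0=\tau_1/2$, and let $\Delta_0:=\Delta\cap\{\tau\ge\tau_0,\ \sigma\le\sigma_0\}$. If $B_j\subset\Delta_0$, each of the two alternatives in \eqref{compl} contradicts \eqref{signs}. Therefore
\begin{equation}\label{one}
\max_{B_j}D=1\quad\text{if }B_j\subset\Delta_0,\qquad\qquad D<1\quad\text{on }\Delta_0\setminus\bigcup\nolimits_jB_j .
\end{equation}
We shall also use the elementary implication
\begin{equation}\label{ball}
d((\tau,\sigma),(\tau',\sigma'))\le r\quad\Longrightarrow\quad|\tau'-\tau|\le e^r\sigma,\quad e^{-r}\sigma\le\sigma'\le e^r\sigma .
\end{equation}

\emph{Step 3: the lower bound.} By \eqref{ball}, if $\tau\ge\tau_1$ and $\sigma$ is small enough, a ball $B_j$ containing $(\tau,\sigma)$ lies in $\Delta_0$. So $D(\tau,\sigma)\le1$ at all such points of $\Delta$, by \eqref{one}. If $U\subset\mathbb C$ is closed and has sufficiently small diameter, then $A:=J\cap\Gamma^{-1}(U)$ has small diameter, because $\Gamma^{-1}$ is uniformly continuous. Hence $\nu(A)\le\omega_\alpha(\diam U)^\alpha$. Summing over a fine cover of $\Gamma(J)$, we get $\nu(J)\le\cH^\alpha(\Gamma(J))$.

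\emph{Step 4: the upper bound.} We claim that there is $c\in(0,1)$ such that, for every $\mu\in(0,1)$, every sufficiently short interval $I\subset J$ contains a compact set $A$ with
\begin{equation}\label{efficient}
\omega_\alpha(\diam\Gamma(A))^\alpha\le(1+\mu)\nu(A),\qquad|A|\ge c|I| .
\end{equation}
Let $x$ be the midpoint of $I$, and let $B$ be the closed hyperbolic ball of radius $4R$ around $(x,e^{-4R}|I|/5)$. By \eqref{ball}, its points satisfy $[\tau,\tau+\sigma]\subset I$ and $\sigma\ge e^{-8R}|I|/5$. In particular, $B\subset\Delta_0$ if $|I|\le\sigma_0$. By the maximality in Step 2, $B$ contains one of the balls $B_j$. By \eqref{one}, $D(\tau,\sigma)=1$ at some point of $B_j$, so there is a compact set $A$, with extreme points $\tau$ and $\tau+\sigma$, satisfying the first inequality in \eqref{efficient}. This inequality and \eqref{size} give $2|A|\max\rho\ge\omega_\alpha e^{-\alpha(m_*+M)}\sigma$, which proves the claim.

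Every nonempty open set $O\subset J$ contains finitely many disjoint, arbitrarily short intervals of total length at least $|O|/2$. If we remove from each of them a set as in \eqref{efficient}, we are left with an open set of measure at most $(1-c/2)|O|$. We repeat this operation, starting from the interior of $J$. After finitely many steps we obtain disjoint compact sets $A_i$ satisfying \eqref{efficient} and $\diam\Gamma(A_i)<\mu$, and an open remainder $O$ with $|O|<\mu$. By \eqref{holder}, $\cH^\alpha(\Gamma(O))\le C\mu$, with $C$ independent of $\mu$. Hence $\Gamma(J)$ has a cover by sets $U_i$ of diameter less than $\mu$ with
\[
\sum\nolimits_i\omega_\alpha(\diam U_i)^\alpha\le(1+\mu)\nu(J)+(C+1)\mu .
\]
Letting $\mu\to0$ we obtain $\cH^\alpha(\Gamma(J))\le\nu(J)$.
\end{proof}

\section{Quasistatic evolution}\label{s6}
We can now prove the main result, by letting the density $\rho$ depend on the intensity factor of the unknown path.

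\begin{proof}[Proof of Theorem \ref{main}]
Fix $n_0\ge1$ with $\operatorname{Lip}(W^0)\le\delta/y_{n_0}$. For $n\ge n_0$ we have $W^0\in\cW_n\subset\cW_{n_0}$, and $|W-W^0|\le\delta y_n$ for all $W\in\cW_n$. By Lemma \ref{slit} and Proposition \ref{release}, the functions $\Gamma$, $E$, $\kappa$ are uniformly continuous on $\cW_{n_0}\times[0,1]$. So we can fix $n$ such that (i) holds for every $W\in\cW_n$. Theorem \ref{prescribe}, applied with $\rho:=\pi\theta^2\kappa^2$, provides $W\in\cW_n$ satisfying (ii), \eqref{holder}, and \eqref{deriv}.

If $\Omega$ is a sector of opening $2\pi/\alpha$ near $0$, then, after a rotation, $\varphi^{\alpha/2}$ extends by reflection to a conformal map near $0$. Thus $|\varphi'(iy)|$ is comparable with $y^\beta$, and \eqref{holder} holds on $[0,1]$.

Let us prove (iii). At time $t$ the least total energy with crack $\Gamma[0,\tau]$ is attained only by $tu_\tau$, and it equals
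\[
\cG(t,\tau):=t^2E(\tau)+\cH^\alpha(\Gamma[0,\tau]).
\]
Since $u_\tau-w$ is an admissible variation, $\int\nabla u_\tau\cdot\nabla w\,\de x=2E(\tau)$. A quasistatic evolution is therefore described by a nondecreasing function $\tau(t)$ that minimizes $\cG(t,\cdot)$ on $[\tau(t),1]$ and satisfies
\begin{equation}\label{balance}
\cG(t_2,\tau(t_2))-\cG(t_1,\tau(t_1))=\int_{t_1}^{t_2}2tE(\tau(t))\,\de t\qquad\text{for }t_1\le t_2 .
\end{equation}
By (ii) and Proposition \ref{release},
\[
\partial_\tau\cG(t,\tau)=\pi\kappa(\tau)^2\big(\theta(\tau)^2-t^2\big).
\]
Hence $\cG(t,\cdot)$ has a unique minimum point $\tau_*(t)$ on $[0,1]$, equal to $0$ for $t\le\theta(0)$ and to $\theta^{-1}(t)$ afterwards. By minimality, $\cG(t_2,\tau_*(t_2))-\cG(t_1,\tau_*(t_1))$ lies between the two numbers $(t_2^2-t_1^2)E(\tau_*(t_i))$, $i=1,2$. Since $\tau_*$ is continuous, it satisfies \eqref{balance}, and so it defines an evolution.

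Let $\tau(t)$ describe any evolution with $\tau(0)=0$. Stability forces $\tau(t)\ge\tau_*(t)$. As $E$ is decreasing, \eqref{balance} with $t_1=0$ gives $\cG(t,\tau(t))\le\cG(t,\tau_*(t))$. Hence $\tau(t)=\tau_*(t)$.

It remains to prove \eqref{stress}. Let $\tau\ge\tau_0$ and let $y>0$ be small. The constants below do not depend on $\tau$ and $y$, and we use \eqref{deriv} on $[\tau_0/2,1]$. By \eqref{deriv} and \eqref{koebe},
\[
F_\tau(B(iy,y/2))\subset B(\Gamma(\tau),Cy^{2/\alpha}).
\]
On the other hand, by \eqref{cone} with $\sigma=y^2$, \eqref{koebe}, and \eqref{deriv},
\[
B(\Gamma(\tau),cy^{2/\alpha})\subset F_{\tau-y^2}\big(B(\zeta,\Im\zeta)\big).
\]
So, if $F_\tau(z)$ belongs to the disc on the left, the reverse flow from $z$ satisfies $|Z(y^2)|\le Cy$, by \eqref{chain}. Let $\sigma$ be the first time in $[0,y^2]$ at which $|Z|\le y$, with $\sigma=y^2$ if there is none. Then \eqref{rev} and \eqref{osc} give $|z|\le|Z(\sigma)|+\Lambda y+2y\le Cy$.

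We have shown that, for small $r$, the set $F_\tau^{-1}(B(\Gamma(\tau),r))$ contains a disc of radius $cr^{\alpha/2}$ and is contained in $B(0,Cr^{\alpha/2})$. By \eqref{lipU} and (i), $|\nabla U_\tau|$ lies between positive constants in a disc of fixed radius around $W(\tau)$. Conformal invariance of the Dirichlet integral now gives \eqref{stress}.
\end{proof}

\section{The case of a different load}\label{s7}
In this section $W$ is the driver constructed in Section \ref{s6}. Theorem \ref{rigid} is a consequence of its roughness, in the following form.

\begin{lemma}\label{rough}
Let $\tau\in(0,1)$ be a point of density $1$ of a measurable set $A$. Then $|W(\tau')-W(\tau)|/|\tau'-\tau|$ is unbounded as $\tau'\to\tau$ in $A$.
\end{lemma}

\begin{proof}
Suppose that it is bounded. Every $\tau''$ near $\tau$ has distance $o(|\tau''-\tau|)$ from $A$. Since $W$ is $\frac12$-H\"older continuous, it follows that $|W(\tau'')-W(\tau)|=o(|\tau''-\tau|^{1/2})$. Choose $\mu\in(0,\frac12)$ with $1-2\mu^2>\beta$. By \eqref{apriori} there is $\sigma_1\in(0,\tau)$ such that Remark \ref{quiet} applies for every $y>0$. For $y\le1$ the point $Z(\sigma_1)$ stays in a compact subset of $\HH$. Hence \eqref{chain} gives $|F_\tau'(iy)|\le Cy^{1-2\mu^2}$, which contradicts \eqref{deriv} as $y\to0$.
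\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
We mark with a tilde the objects of Definition \ref{sif} that correspond to $\tilde w$. Let $K(t)=\Gamma[0,\tau(t)]$ be the cracks of an evolution for the load $\tilde w$, and assume that $\cH^\alpha(K(t))$ is not a jump function. By (ii) of Theorem \ref{main}, the range $A$ of $t\mapsto\tau(t)$ has positive measure. Let $\tilde\theta$ be a nondecreasing function on $[0,1]$ whose restriction to $A$ is a right inverse of $t\mapsto\tau(t)$.

Let $\tau_1<\tau_2$ belong to $A$ and let $t_i:=\tilde\theta(\tau_i)$. Since $\tilde E$ is nonincreasing, the energy balance \eqref{balance} for $\tilde w$ gives
\[
t_1^2\big(\tilde E(\tau_1)-\tilde E(\tau_2)\big)\le\cH^\alpha(\Gamma[\tau_1,\tau_2])\le t_2^2\big(\tilde E(\tau_1)-\tilde E(\tau_2)\big).
\]
Thus $\tilde\theta^2\tilde\kappa^2=\theta^2\kappa^2>0$ at every non-isolated point of $A$ where $\tilde\theta$ is continuous. Replacing $A$ by a subset of positive measure, we may assume that $\tilde\kappa/\kappa=\pm\theta/\tilde\theta$ on $A$, with a fixed sign.

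For real $x$ consider the quotient $\partial_1\tilde U_\tau(x)/\partial_1U_\tau(x)$. By Proposition \ref{release}, and since $\kappa\ne0$, it is analytic in an interval of fixed radius around $W(\tau)$. There each of its derivatives in $x$ is bounded and Lipschitz in $\tau$. Let $q_j(\tau)$ be its $j$-th derivative at $x=W(\tau)$, so that $q_0=\tilde\kappa/\kappa$. As $\tau'\to\tau$ we have
\begin{equation}\label{taylor}
q_j(\tau')-q_j(\tau)=\big(q_{j+1}(\tau)+o(1)\big)\big(W(\tau')-W(\tau)\big)+O(|\tau'-\tau|).
\end{equation}
Suppose that $q_j$ coincides, on a subset $A'$ of full measure in $A$, with a function that is differentiable at almost every point of $A$. Then for almost every $\tau\in A'$ the left-hand side of \eqref{taylor} is $O(|\tau'-\tau|)$ for $\tau'\in A'$. By Lemma \ref{rough} and Lebesgue's density theorem, $q_{j+1}=0$ almost everywhere in $A$.

This applies to $j=0$, because $\theta$ and $\tilde\theta$ are monotone, and then to every $j$ by induction. So there is $\tau$ such that $q_j(\tau)=0$ for all $j\ge1$. With $c_1:=q_0(\tau)$, the even harmonic function $\tilde U_\tau-c_1U_\tau$ has zero gradient on a real interval, and is therefore constant. Hence $\tilde u_\tau-c_1u_\tau$ is constant in $\Omega\setminus\Gamma[0,\tau]$, and $\tilde w-c_1w$ is constant on $\partial_D\Omega$, contrary to the hypothesis.
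\end{proof}

\section{Appendix}
Here we prove the estimate used in Lemma \ref{switch}(b). The integer $\lambda$ is again arbitrary and large, $L=\log\lambda$, $\delta=1/L$, $\eps=1/\lambda$, and $c,C$ denote positive absolute constants.

\begin{proposition}\label{teeth}
Let $S$ be a translate of $\sigma\mapsto\delta\dist(\sigma/\eps,\mathbb Z)$, let $b$ and $e$ be real, and let $Z=X+iY$ and $h=Z+S+e$ satisfy \eqref{scaled}. Then
\[
\Re\int_0^1\frac2{Z^2}\,\de\sigma\ge-6\log L-C .
\]
\end{proposition}

\begin{proof}
The function $S$ moves between $0$ and $A:=\delta/2$ with speed $V:=\delta\lambda$. We call \emph{passes} its maximal intervals of monotonicity in $[0,1]$. All of them, except possibly the first and the last, are complete, that is, of length $\eps/2$. Put $\xi:=\Re h-S=X+e$. We have $\Im h=Y$ and $Y'=2Y/|Z|^2$. Since $e\le Y/2$, the numbers $|Z|$ and $|h-S|$ differ at most by a factor $2$.

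\emph{Step 1: linear growth of $Y$.} Where $|X|\ge Y$ we have $2|X|/|Z|^2\ge1/|X|>2\delta$, so $\Re h'$ has the sign of $-X$. If $\Re h>A+2Y$, then $X>Y$ and $\Re h-2Y$ decreases. If $\Re h<-Y$, then $X<-Y$ and $\Re h+Y$ increases. Neither case occurs at $\sigma=0$, hence
\[
-Y\le\Re h\le A+2Y\qquad\text{on }[0,1].
\]
Thus $\xi\ge-Y$ at one end of a complete pass and $\xi\le2Y$ at the other. By continuity the pass contains a point $\sigma_*$ where $|\xi|\le2Y_*$, with $Y_*:=Y(\sigma_*)\le3$. It also contains an interval of length $\eps Y_*/12$ with endpoint $\sigma_*$. Since $|\xi'|\le3\lambda$ and $|Y'|\le2\lambda$, on this interval $|X|\le4Y_*$ and $|Y-Y_*|\le Y_*/6$, so that $Y'\ge c/Y_*$. Hence $Y$ gains at least $c\eps$ in each complete pass, and
\begin{equation}\label{linear}
Y(\sigma)\ge c(\eps+\sigma)\qquad\text{on }[0,1].
\end{equation}

\emph{Step 2: the initial layer.} Let $\sigma_0\in(0,1)$ be the time at which $Y=L^4\eps$. Then
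\begin{equation}\label{layer}
\Big|\int_0^{\sigma_0}\frac2{Z^2}\,\de\sigma\Big|\le\int_0^{\sigma_0}\frac{Y'}Y\,\de\sigma=4\log L .
\end{equation}
On $[\sigma_0,1]$ we have $|h'|\le2\lambda/L^4+2\delta\le V/2$. Let $P$ be the intersection of a pass with $[\sigma_0,1]$. On $P$ the function $\xi$ is monotone, with $|\xi'|\ge V/2$ and $|\xi|\le1$. Therefore
\[
\int_P|h'|\,\de\sigma\le\frac8V\int_{-1}^1\frac{\de x}{\sqrt{x^2+\eps^2}}+\delta\eps\le CL^2\eps .
\]
By \eqref{linear}, $Y\ge c\eps(L^4+j)$ on $P$ if $P$ comes from the $j$-th pass. Summing over $j$, we get
\begin{equation}\label{sum}
\int_{\sigma_0}^1\frac{|h'|}{Y^2}\,\de\sigma\le\frac{C\lambda}{L^2}.
\end{equation}

\emph{Step 3: averaging.} For $z\in\HH$ and $x\in[0,A]$ we define
\begin{gather*}
v(z):=\int_0^A\frac{\de x}{z-x},\qquad p:=\frac{v'}v,\\
Q(z,x):=\frac2{(z-x)^2}+\frac{2p(z)}{z-x},\qquad G(z,x):=\int_0^xQ(z,x')\,\de x' .
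\end{gather*}
The function $v$ maps $\HH$ into the lower half-plane. So $\log v$ is well defined, the Schwarz--Pick lemma gives $|p(z)|\le1/\Im z$, and Cauchy's estimate gives $|p'(z)|\le4/(\Im z)^2$. If $y:=\Im z\ge\eps$, the integrals of $|z-x|^{-1}$, $|z-x|^{-2}$, $|z-x|^{-3}$ over $[0,A]$ are at most $CL$, $C/y$, $C/y^2$, respectively. Hence
\[
|v(z)|\le CL,\qquad|G(z,x)|\le CL/y,\qquad|\partial_zG(z,x)|\le CL/y^2 .
\]
Moreover, $G(z,0)=0$ and $G(z,A)=-2v'(z)+2p(z)v(z)=0$. The function $\sigma\mapsto G(h,S)/S'$ therefore tends to $0$ at the points where $S'$ changes sign. So it is Lipschitz, and its derivative is $Q(h,S)+\partial_zG(h,S)\,h'/S'$. Since $L/V=L^2/\lambda$, from \eqref{sum} we obtain
\begin{equation}\label{average}
\Big|\int_{\sigma_0}^1Q(h,S)\,\de\sigma\Big|\le\frac{CL}V\Big(\frac1{L^4\eps}+\int_{\sigma_0}^1\frac{|h'|}{Y^2}\,\de\sigma\Big)\le C .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{scaled},
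\[
\frac2{Z^2}-(\log v(h))'=\frac2{Z^2}+\frac{2p(h)}Z+p(h)\,b' .
\]
Since $h-S=Z+e$, the right-hand side differs from $Q(h,S)$ by at most
\[
\frac{C\delta\eps}{Y|Z|^2}+\frac{2\delta}Y=\frac{C\delta\eps}2\,\frac{Y'}{Y^2}+\frac{2\delta}Y .
\]
By \eqref{linear}, the integral of this quantity over $[0,1]$ is at most $C\delta+C\delta L\le C$. Together with \eqref{average} this gives
\[
\Re\int_{\sigma_0}^1\frac2{Z^2}\,\de\sigma\ge\log\frac{|v(h(1))|}{|v(h(\sigma_0))|}-C .
\]
Finally, $|v(h(\sigma_0))|\le CL$, while $|v(h(1))|\ge|\Im v(h(1))|\ge c/L$, because $|\Re h(1)|\le1$ and $1\le Y(1)\le3$. The right-hand side is thus at least $-2\log L-C$, and \eqref{layer} completes the proof.
\end{proof}

\end{document}
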